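# Multivariate initial sequence estimators and two-step reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial sequence estimators of Monte Carlo error are known to be asymptotically conservative when the Markov chain satisfies detailed balance. We ask how much of that assumption is necessary. The monotonicity behind the determinant rule of Dai and Jones holds for every function if and only if the two-step kernel is reversible and positive, and under this weaker condition their estimators remain conservative. For every other Harris ergodic chain their initial sequence estimator is inconsistent for some bounded function. Moreover, for some bounded function the limiting ratio of estimate to truth is at most of order $e^{C/\delta}/\tau$. Here $\delta$ is the distance from the condition and $\tau$ is the largest integrated autocorrelation time. The order of the exponent is sharp. Chains that satisfy the condition improve on their additive reversibilization by at most one unit of autocorrelation time.

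## 1. Introduction

A Markov chain Monte Carlo (MCMC) estimate should be reported with an assessment of its error, and understating that error is worse than overstating it. Initial sequence estimators are attractive for this purpose because they have no tuning parameter and do not underestimate in the limit. They were introduced by Geyer [8] and extended to vectors by Kosorok [14] and by Dai and Jones [6].

All of these results assume detailed balance, as do the later estimators of Berg and Song [2] and Banerjee and Vats [1]. The latter authors describe the assumption as critical. Many samplers in common use violate it, deterministic scan Gibbs samplers among them. Thompson [17] reported a numerical example in which an initial sequence estimator misses its target. To our knowledge, however, the class of chains to which the method applies has not been determined.

To state the problem, let $X_0,X_1,\ldots$ be a Harris ergodic chain with kernel $P$ and invariant distribution $F$. Let $g$ be a square integrable function with values in $\mathbb R^p$ and mean $\mu$, and let $\mu_n=n^{-1}\sum_{i=1}^n g(X_i)$. Suppose that a central limit theorem (CLT) holds,
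$$
\sqrt n\,(\mu_n-\mu)\rightsquigarrow\mathcal N_p(0,\Sigma).
$$
The generalized variance $\det\Sigma$ determines the volume of confidence ellipsoids and the effective sample size [19]. The multivariate initial sequence (mIS) estimator of [6] adds pairs of empirical autocovariance matrices until their sum is positive definite, and then continues while its determinant grows. The justification is that, for a reversible chain, the population determinants never stop growing. Two questions arise.

1. For which chains does this monotonicity hold for every $g$?
2. When it fails, can the estimator seriously understate the Monte Carlo error?

The answer to the first question is that $P^2$ must be reversible and positive. This is strictly weaker than detailed balance, but it leaves almost no room for non-reversible acceleration. The answer to the second is yes for every sufficiently slow chain. At a fixed distance from the condition, the worst-case underestimation factor grows at least linearly in the autocorrelation time.

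Section 2 characterizes the chains, and Section 3 gives the consequences for the estimators. Section 4 works out autoregressions, Gibbs samplers and a family showing sharpness. The main proofs are in the appendices.

## 2. Notation and background

Let $H\ne\{0\}$ be the real Hilbert space of mean zero functions in $L^2(F)$. The kernel $P$ is a contraction on $H$, and Harris ergodicity implies $\|P^tf\|\to0$ for all $f\in H$. We write $A\succeq0$ if $A$ is self-adjoint and positive semi-definite, and $A\succ0$ for a positive definite matrix.

The estimators are unaffected by centering, so we take the components of $g$ in $H$. Under stationarity, set
$$
\gamma_t=\tfrac12\mathrm E\{g(X_0)g(X_t)^\top+g(X_t)g(X_0)^\top\},\qquad
\Gamma_i=\gamma_{2i}+\gamma_{2i+1},\qquad
\Sigma_m=-\gamma_0+2\sum_{i=0}^m\Gamma_i .
$$
We display the function when necessary, so that $\gamma_t(f)=\langle f,P^tf\rangle$ for scalar $f$. Call $g$ *regular* if $\Sigma=\gamma_0+2\sum_{t\ge1}\gamma_t$ converges and is positive definite.

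Our counterexamples will have components in
$$
\mathcal C=\{h-Ph: h\in H\text{ is bounded}\}.
$$
Such functions are bounded and satisfy a CLT [9], so the failures are not caused by heavy tails. The space $\mathcal C$ is dense in $H$, since it contains $h-P^th$ for all bounded $h$ and all $t$. For $f=h-Ph$ the series telescopes to
$$
\Sigma(f)=\|h\|^2-\|Ph\|^2. \tag{1}
$$
This quadratic form is nonnegative, and it is not identically zero because $\|P^th\|\to0$.

We describe the chain by two numbers,
$$
\delta=\inf_{A\succeq0}\|P^2-A\|\in[0,1],\qquad
\tau=\sup_{0\ne f\in\mathcal C}\frac{\Sigma(f)}{\|f\|^2}\in(0,\infty].
$$
Thus $\tau$ is the largest integrated autocorrelation time. Also, $\delta=0$ exactly when $P^2$ satisfies detailed balance and all lag two autocovariances are nonnegative. Every reversible chain has $\delta=0$.

A determinant can hide a decrease in one direction behind an increase in another. To treat a fixed dimension we therefore call $p$ *admissible* if either $p=1$ or
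$$
\|Pe_k\|\to0\quad\text{for some orthonormal sequence } e_1,e_2,\ldots\text{ in }H. \tag{2}
$$
Condition (2) holds if $F$ is nonatomic and $P(x,\cdot)$ has a density with respect to $F$. Indeed, let the $e_k$ be independent symmetric signs under $F$. They tend to zero weak-$*$ in $L^\infty(F)$, so $Pe_k\to0$ pointwise and boundedly. It also holds if each iteration ends with a Gibbs draw from a continuous full conditional, since $P$ then has an infinite-dimensional null space.

**Proposition 1.** *Fix an admissible $p$. The following are equivalent.*

1. *$\delta=0$, that is, $P^2\succeq0$.*
2. *$\Gamma_i\succeq0$ for all $i\ge0$ and all $g\in H^p$.*
3. *For every regular $g\in\mathcal C^p$, $\det\Sigma_{m+1}\ge\det\Sigma_m$ whenever $\Sigma_m\succ0$.*

*The first statement implies the other two in every dimension.*

The proof is in Appendix A.1.

The next result compares $P$ with its additive reversibilization $S=(P+P^*)/2$. Let $\bar\Sigma$ be the matrix $\Sigma$ computed with $S$ in place of $P$.

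**Proposition 2.** *If $\delta=0$ and $g$ is regular, then $\bar\Sigma-\gamma_0\preceq\Sigma\preceq\bar\Sigma$.*

The proof is in Appendix A.2.

*Remark 1.* The upper bound is the familiar benefit of non-reversibility [3, 4]. The point here is the lower bound, which is attained in Section 4.1. If a sampler beats its reversibilization by more than one unit of autocorrelation time for even one function, then $\delta>0$.

## 3. Validity of the estimation method

Let $\Gamma_{n,i}$ and $\Sigma_{n,m}$ be defined from the symmetrized empirical autocovariances, with divisor $n$ and centering at $\mu_n$, for indices up to $\lfloor n/2-1\rfloor$. The Markov chain strong law does not require reversibility. It gives, with probability 1 from any initial distribution,
$$
\Gamma_{n,i}\to\Gamma_i\quad\text{and}\quad\Sigma_{n,m}\to\Sigma_m\qquad\text{for all } i,m. \tag{3}
$$

### 3.1. Multivariate initial sequence estimators

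Let $s_n$ be the first $m$ with $\Sigma_{n,m}\succ0$. Let $t_n$ be the largest $m\ge s_n$ such that $\det\Sigma_{n,i}>\det\Sigma_{n,i-1}$ for all $s_n<i\le m$. The mIS estimator and its adjusted version (mISadj) are
$$
\Sigma_{\mathrm{seq},n}=\Sigma_{n,t_n},\qquad
\Sigma_{\mathrm{adj},n}=\Sigma_{n,s_n}+2\sum_{i=s_n+1}^{t_n}\Gamma_{n,i}^+,
$$
where the superscript $+$ replaces negative eigenvalues by zero. Kosorok's estimator (mK) is $\Sigma_{n,m}$ for the largest $m$ with $\Gamma_{n,1},\ldots,\Gamma_{n,m}\succ0$. For $p=1$ it is Geyer's initial positive sequence estimator.

An estimator $\hat\Sigma_n$ is *conservative* for $g$ if $\liminf_n\det\hat\Sigma_n\ge\det\Sigma$ with probability 1.

**Theorem 1.** *If $\delta=0$, then mIS and mISadj are conservative for every regular $g$, in every dimension.*

The proof is in Appendix B.1.

Outside this class, mIS cannot estimate the generalized variance correctly for all functions.

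**Theorem 2.** *If $\delta>0$ and $p$ is admissible, there is a regular $g\in\mathcal C^p$ such that, with probability 1, $\det\Sigma$ is not a limit point of $\det\Sigma_{\mathrm{seq},n}$.*

The proof is in Appendix B.2.

An inconsistent estimator might still err on the safe side. Our main result rules this out for slow chains.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $\delta>0$, $p$ is admissible and $0<\tau'<\tau$, then there is a regular $g\in\mathcal C^p$ such that, with probability 1,*
$$
\limsup_{n\to\infty}\frac{\det\hat\Sigma_n}{\det\Sigma}\le\frac{e^{C/\delta}}{\tau'}
$$
*for each of mIS, mISadj and mK. One may take $C=1000$.*

The proof is in Appendix B.3.

In particular, if mIS is conservative for all regular scalar functions and $\tau>1$, then
$$
\delta\le C/\log\tau. \tag{4}
$$
Section 4.3 shows that the exponent $1/\delta$ in Theorem 3 has the correct order. We also obtain exact characterizations in terms of the estimator itself.

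**Corollary 1.** *Fix $p\ge1$.*

1. *If $\tau=\infty$ and $p$ is admissible, then mIS is conservative for every regular $\mathbb R^p$-valued $g$ if and only if $\delta=0$.*
2. *For any $P$, we have $\delta=0$ if and only if, for every reversible Harris ergodic kernel $K$, mIS is conservative for every regular $\mathbb R^p$-valued function of the product chain $P\otimes K$.*

The proof is in Appendix B.4.

#### 3.1.1. Related results

For reversible chains, Theorem 1 is due to Dai and Jones [6]. Its proof follows theirs and Geyer's, with an extra step for singular partial sums. The new work lies in the converse direction.

The closest antecedent of the converse is in operator theory. If $T^k+T^{*k}\succeq0$ for all $k\ge1$, then $T\succeq0$. This was proved by Johnson [12] for matrices and by DePrima and Richard [7] for operators; see also [11, 18]. That theorem concerns individual autocovariances, and it does not cover the alternating signs that Geyer's pairing is designed to allow.

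Lemma 2 below is a weighted version that uses finitely many powers and tolerates errors. It borrows the passage to powers of $I+T$ from Uchiyama's proof [18]. A further step, Lemma 3, is needed because mIS disregards any negative terms that occur before the index $s_n$.

## 4. Examples

All calculations in this section are exact. We use the following consequence of (3). If $\Sigma_0\succ0$ and $\det\Sigma_0<\cdots<\det\Sigma_k$, then with probability 1,
$$
\liminf_n\det\Sigma_{\mathrm{seq},n}\ge\det\Sigma_k. \tag{5}
$$

### 4.1. Interleaved chains and the multivariate AR(1) process

Let $K\succeq0$ be a nontrivial Harris ergodic kernel, such as a random scan Gibbs kernel. Advance two copies in turn by moving from $(x,y)$ to $(y,x')$, where $x'\sim K(x,\cdot)$. This chain is not reversible, but its two-step kernel is $K\otimes K\succeq0$. Theorem 1 therefore applies.

If $K$ draws independent standard normal variables and $f(x,y)=x+y$, then $\gamma_0=2$, $\Sigma=4$ and $Sf=f/2$. Hence $\bar\Sigma=6$, and the lower bound of Proposition 2 is an equality.

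Next let $X_{t+1}=AX_t+U_{t+1}$ be a stable autoregression with nondegenerate normal noise and stationary covariance $\Lambda$. It is reversible exactly when $A\Lambda$ is symmetric [16]. In comparison,
$$
\delta=0\iff A^2\Lambda\succeq0 .
$$
Necessity follows by considering linear functions. For sufficiency, change coordinates so that $\Lambda=I$. Then $P^2$ is the square of the reversible autoregressive kernel with matrix $(A^2)^{1/2}$.

### 4.2. Two-block Gibbs samplers

Here $P=E_1E_2$, where the $E_i$ are conditional expectations. If $P^2$ is self-adjoint, its range lies in the ranges of both projections. It is then fixed by $P$, so ergodicity gives $P^2=0$. Since $(P^*P)^2=E_2P^2$, it follows that $P=0$. Thus $\delta>0$ unless the blocks are independent. Functions of a single block are safe, because the marginal chains are reversible [15].

Linear functions of both blocks can already fail badly. Let $(U_1,W_1)$ and $(U_2,W_2)$ be independent standard bivariate normal pairs with correlations $1/2$ and $r$. Update $U$ and then $W$, and take $f=U_1-W_1+W_2/8$. Then $\gamma_0=65/64$ and $\gamma_t=-4^{-t}/2+r^{2t}/64$ for $t\ge1$. Since $\Gamma_1<-1/128$, all three estimators converge to
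$$
\Sigma_0=\frac34+\frac{1+2r^2}{64},\qquad\text{whereas}\qquad
\Sigma=\frac23+\frac{1+r^2}{64(1-r^2)} .
$$
At $r=0.999$ these are about $0.80$ and $16.3$, and a nominal 90% interval has limiting coverage of about 28%. The coverage tends to zero as $r\to1$.

The determinant rule does better when $g$ is complete in the following sense. Suppose its components form a basis of a subspace invariant under both $E_1$ and $E_2$. An example is $g(x)=x-\mu$ for a normal target. By the canonical form for two projections [10], the subspace is an orthogonal sum of lines on which $P=0$ and planes on which
$$
P=\begin{pmatrix}c^2&cs\\0&0\end{pmatrix},\qquad 0<c<1,\quad s=\sqrt{1-c^2}.
$$
On such a plane $\Sigma_m=I+w(P+P^\top)$ with $w=(1-c^{4m+2})/s^2$. This matrix has lower right entry 1 and determinant $(1-c^{8m+6})/s^2$. Hence $\Sigma_m\succ0$ and
$$
\det\Sigma_m=\det\Sigma\,\prod_j\bigl(1-c_j^{8m+6}\bigr), \tag{6}
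$$
with one factor for each plane. By (5), mIS is conservative for this $g$. If there is at least one plane, then $\Gamma_1$ is indefinite, so mK converges to $\Sigma_0$ and underestimates.

Finally, take $F$ uniform on $\{(0,0),(0,1),(1,0)\}$, so that $H$ is a single plane with $c=1/2$. For $p=2$, (6) covers every regular $g$. Admissibility therefore cannot be dropped from Proposition 1. For $p=1$ we have $\Sigma_0>0$ and $\gamma_t=4^{1-t}\gamma_1$ for $t\ge1$, so $\Sigma_m$ is either strictly increasing or nonincreasing. In both cases (5) shows that mIS is conservative. Thus a fast chain with $\delta>0$ can be conservative for all regular $g$, and Theorem 3 must involve $\tau$.

### 4.3. A family of six-state chains

**Proposition 3.** *For each integer $k\ge2$ there is a chain with $\delta\ge1/(5k)$ and $\tau\ge2^k$ such that, for every nonzero $f\in H$, $\liminf_n\Sigma_{\mathrm{seq},n}\ge(1-2^{-k})\Sigma$ with probability 1. Hence Theorem 3 is false for $C<(\log2)/5$.*

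*Proof.* Put $\theta=1/(2k)$ and $r=1-2^{-k}$. On $\mathbb Z_3$, step by $d$ with probability $\{1+\cos(\theta-2\pi d/3)\}/3$. The nontrivial eigenvalues are $e^{\pm i\theta}/2$. Let $P$ be the product of this kernel and the symmetric two-state kernel with second eigenvalue $r$. Then
$$
\tau\ge\frac{1+r}{1-r}\ge2^k,\qquad
\delta\ge\tfrac12\|P^2-P^{*2}\|=\tfrac14\sin(1/k)\ge\frac1{5k}.
$$

Since $P$ is normal, a unit vector $f$ has
$$
\gamma_t=ar^t+(b+cr^t)2^{-t}\cos t\theta,\qquad a,b,c\ge0,\quad a+b+c=1.
$$
In particular, $\gamma_t>0$ for $t\le2k+1$. If all $\Gamma_j$ are positive, (5) gives the claim. Otherwise let $j>k$ be the first index with $\Gamma_j\le0$. Then $ar^{2j}\le\frac32\,4^{-j}$, and so
$$
\Sigma-\Sigma_{j-1}=2\sum_{t\ge2j}\gamma_t\le4^{-j}(3\cdot2^k+4)\le2^{-k}.
$$
Since also $\Sigma_{j-1}\ge1$, we have $\Sigma_{j-1}\ge(1-2^{-k})\Sigma$, and (5) applies. ∎

### 4.4. Discussion

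Detailed balance can be relaxed to $P^2\succeq0$ and no further if the stopping rule is to be justified for all functions. By Proposition 2, this excludes every sampler that gains appreciably over its reversibilization.

The negative results are worst-case statements, and (6) shows that a particular $g$ may behave well. The constant $C$ has not been optimized, so Theorem 3 describes orders of magnitude; Section 4.2 shows failure at moderate parameter values. For a fixed $p\ge2$ without (2), we have not classified the chains that satisfy statement 3 of Proposition 1, although Corollary 1(2) still applies.

## Appendices

### A. Proofs of Propositions 1 and 2

We first establish five lemmas. Operators on $H$ are extended to its complexification when needed. Write $\operatorname{Re}Z=(Z+Z^*)/2$ and $\operatorname{Im}Z=(Z-Z^*)/(2i)$, and let $\operatorname{Log}$ be the principal logarithm. The first lemma is classical; compare Kato [13].

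**Lemma 1.** *If $Z$ is bounded and $\operatorname{Re}Z\succeq cI$ with $c>0$, then $\|\operatorname{Im}\operatorname{Log}Z\|\le\pi/2$.*

*Proof.* For $\operatorname{Re}z>0$, the usual integral formula for $\operatorname{Log}(-iz)$ gives
$$
\operatorname{Log}z=\frac{i\pi}2+\int_0^\infty\Bigl(\frac1{1+u}-\frac i{z+iu}\Bigr)du .
$$
By the holomorphic functional calculus [5, Chapter VII],
$$
\operatorname{Im}\operatorname{Log}Z=\frac\pi2I-\int_0^\infty\operatorname{Re}\{(Z+iuI)^{-1}\}\,du .
$$
The inverse of an operator with positive real part has positive real part, so this is at most $\frac\pi2I$. The same argument for $Z^*$ gives the lower bound. ∎

For any operator $Q$ with $\|Q\|<1$, the resolvent $B=(I-Q)^{-1}$ satisfies
$$
2\operatorname{Re}B-I=B^*(I-Q^*Q)B\succeq0. \tag{A.1}
$$

**Lemma 2.** *Let $\ell\ge40$ be an integer, and put $\rho=1-4^{-\ell}$, $Q=\rho P$, $B=(I-Q)^{-1}$ and $\zeta=2^{-\ell-1}$. Suppose that*
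$$
\langle f,BQ^{2k}f\rangle\ge-\zeta\|f\|^2\qquad(f\in H,\ 1\le k\le\ell). \tag{A.2}
$$
*Then $\delta<40/\ell$.*

*Proof.* We bound first the imaginary part of $Q^2$ and then the negative part of its real part.

For $0\le k\le\ell$, put $z_k(\lambda)=(1+\lambda^2)^k/(1-\lambda)$ and $Z_k=z_k(Q)$. The binomial theorem, (A.1) and (A.2) give
$$
\operatorname{Re}Z_k\succeq\{\tfrac12-(2^k-1)\zeta\}I\succeq\zeta I .
$$
By spectral mapping, all the $z_k$ have positive real part on a neighborhood of the spectrum of $Q$. There, $\operatorname{Log}z_{k+1}-\operatorname{Log}z_k$ is a logarithm of $1+\lambda^2$ with imaginary part in $(-\pi,\pi)$, so it is the principal one. Summing over $k<\ell$ yields
$$
L:=\operatorname{Log}(I+Q^2)=(\operatorname{Log}Z_\ell-\operatorname{Log}Z_0)/\ell .
$$
Write $L=X+iY$ with $X$ and $Y$ self-adjoint. By Lemma 1, $\|Y\|\le\pi/\ell$.

For $u\ge0$ we have $\|e^{uL}\|\le\|e^X\|^u$. The identity
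$$
e^L-e^X=\int_0^1e^{uL}\,iY\,e^{(1-u)X}\,du
$$
therefore gives $\|e^L-e^X\|\le(\pi/\ell)\|e^X\|$. Since $\|e^L\|\le2$, it follows that $\|e^X\|\le2/(1-\pi/\ell)$. Hence
$$
\|\operatorname{Im}Q^2\|\le\|e^L-e^X\|\le\beta:=\frac{2\pi}{\ell-\pi}.
$$

Now suppose that the smallest spectral value of $\operatorname{Re}Q^2$ is $-a<0$. For $0<\kappa<a$, choose a unit vector $x$ with $\|(\operatorname{Re}Q^2+aI)x\|\le\kappa$, and put $y=(I-Q^2)x$. Then $\|y\|\ge\operatorname{Re}\langle x,y\rangle\ge1$. Moreover,
$$
B(Q^2+aI)y=(I+Q)(Q^2+aI)x
$$
has norm at most $2(\beta+\kappa)$. By (A.1) and (A.2),
$$
(a/2-\zeta)\|y\|^2\le\operatorname{Re}\langle y,B(Q^2+aI)y\rangle\le2(\beta+\kappa)\|y\|.
$$
Letting $\kappa\to0$ gives $a\le4\beta+2\zeta$. Comparing $P^2$ with the positive part of $\operatorname{Re}Q^2$, we conclude that
$$
\delta\le(1-\rho^2)+5\beta+2\zeta\le2\cdot4^{-\ell}+\frac{10\pi}{\ell-\pi}+2^{-\ell}<\frac{40}\ell. \qquad∎
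$$

Whenever $\delta>0$, we set
$$
\ell=\lceil40/\delta\rceil,\qquad M=4^\ell,\qquad N=M^3,\qquad\eta=M^{-4},
$$
and define $\rho=1-1/M$, $Q$, $B$ and $\zeta$ as in Lemma 2. For this $\ell$, the lemma shows that (A.2) is false.

**Lemma 3.** *If $\delta>0$, there are a unit vector $f\in H$ and an index $1\le j\le N$ such that $\Sigma_{j-1}(f)>\eta$ and $\Gamma_j(f)<-\eta$.*

*Proof.* Suppose not. We will derive (A.2). Fix a unit vector $f$ and $1\le k\le\ell$, and put $a=\Sigma_{k-1}\le4\ell$. For $|u|<1$, let
$$
V(u)=\gamma_0+2\sum_{t\ge1}u^t\gamma_t,
$$
which is nonnegative by (A.1) applied to $uP$. Since $|\gamma_t|\le1$ and $1-\rho^t\le t/M$,
$$
2\langle f,BQ^{2k}f\rangle=2\sum_{t\ge2k}\rho^t\gamma_t\ge V(\rho)-a-4\ell^2/M .
$$
As $7\ell^2/M\le\zeta$, it suffices to prove
$$
V(\rho)\ge a-10\ell^2/M. \tag{A.3}
$$

This is clear if $a\le3/M$. Otherwise $a-2N\eta>\eta$. By our supposition, $\Sigma_{j-1}>\eta$ implies $\Sigma_j\ge\Sigma_{j-1}-2\eta$ for $j\le N$. Induction then gives
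$$
\Sigma_j\ge a-2/M\qquad(k-1\le j\le N).
$$
For every $j$ we also have $|\Sigma_j-a|\le4|j-k+1|$.

Let $J$ be a random index with $\Pr(J=j)=(1-\rho^2)\rho^{2j}$ for $j\ge0$. Then $\Pr(J<\ell)\le2\ell/M$ and $\mathrm E(J\mathbf 1_{J>N})\le\mathrm EJ^2/N\le2/M$. Therefore
$$
\mathrm E\,\Sigma_J\ge a-(2+8\ell^2+8)/M .
$$
On the other hand, comparing the coefficients of each $\gamma_t$,
$$
\mathrm E\,\Sigma_J=-\gamma_0+2\sum_{i\ge0}\rho^{2i}\Gamma_i
=\frac{1+\rho}{2\rho}V(\rho)-\frac{1-\rho}{2\rho}V(-\rho)\le\frac{V(\rho)}\rho .
$$
Thus $V(\rho)\ge a-(4\ell+8\ell^2+10)/M$, which implies (A.3). ∎

**Lemma 4.** *Let $p$ be admissible and $f\in\mathcal C$. There are $g^{(k)}\in\mathcal C^p$ such that, as $k\to\infty$,*
$$
\Sigma_m(g^{(k)})\to\operatorname{diag}\{\Sigma_m(f),I_{p-1}\}\ \text{ for all } m,\qquad
\Sigma(g^{(k)})\to\operatorname{diag}\{\Sigma(f),I_{p-1}\}.
$$
*In particular, $\Gamma_i(g^{(k)})\to\operatorname{diag}\{\Gamma_i(f),0\}$ for $i\ge1$.*

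*Proof.* For $p=1$ take $g^{(k)}=f$. Otherwise take $e_k$ from (2), and choose bounded $h_k\in H$ with $\|h_k-e_k\|\to0$. Put $u_k=h_k-Ph_k$ and $g^{(k)}=(f,u_{k+1},\ldots,u_{k+p-1})$. We have $\|u_k-e_k\|\to0$, $e_k\to0$ weakly, and $\|P^te_k\|\to0$ for $t\ge1$. These facts give the limit of each $\gamma_t$, and hence of each $\Sigma_m$. The limit of $\Sigma$ follows in the same way from the polarized form of (1). ∎

**Lemma 5.** *Let $\delta>0$ and $0<\tau'<\tau$, and let $p$ be admissible. There are a regular $g\in\mathcal C^p$ and an index $j\ge1$ such that*
$$
\Sigma_{j-1}\succ0,\qquad\det\Sigma_j<\det\Sigma_{j-1},\qquad(\Gamma_j)_{11}<0, \tag{A.4}
$$
*and, for all $0\le a\le b<j$,*
$$
\det\Bigl(\Sigma_a+2\sum_{i=a+1}^b\Gamma_i^+\Bigr)<\frac{e^{1000/\delta}}{\tau'}\det\Sigma. \tag{A.5}
$$

*Proof.* These are finitely many open conditions on $\Sigma_0,\ldots,\Sigma_j$ and $\Sigma$. By Lemma 4, it is enough to treat $p=1$.

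Take $f$ and $j$ from Lemma 3. By density we may assume $f\in\mathcal C$. Choose a unit vector $u\in\mathcal C$ with $\Sigma(u)>\tau'$, and put $\varepsilon=\eta/(12N)$. Since $\Sigma$ is a nonnegative quadratic form on $\mathcal C$, the parallelogram identity shows that one of the functions $g=f\pm\varepsilon u$ satisfies
$$
\Sigma(g)\ge\varepsilon^2\tau'.
$$

Passing from $f$ to $g$ changes each $\gamma_t$ by at most $3\varepsilon$. It therefore changes $\Sigma_{j-1}$ by at most $3\varepsilon(4j-1)<\eta$, and $\Gamma_j$ by at most $6\varepsilon<\eta$. This proves (A.4).

The left side of (A.5) is at most
$$
\gamma_0+2\sum_{i<j}|\Gamma_i|\le(4N+1)(1+\varepsilon)^2<5N .
$$
Finally, $5N/\varepsilon^2=720M^{17}<e^{1000/\delta}$, because $\ell\le41/\delta$. ∎

#### A.1. Proof of Proposition 1

Suppose that $T=P^2\succeq0$. Then $T=P^{*2}$, so $T$ commutes with $P$, $P^*$ and $S$. For $f\in H$, let $\nu$ be the joint spectral measure of $(S,T)$ at $f$. It is supported in $[-1,1]\times[0,1]$, and
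$$
\Gamma_i(f)=\langle f,(I+S)T^if\rangle=\int(1+s)x^i\,\nu(ds,dx)\ge0. \tag{A.6}
$$
Taking $f=v^\top g$ proves statement 2 in every dimension. Statement 2 gives $\Sigma_{m+1}\succeq\Sigma_m$, and hence statement 3. If $\delta>0$, then (A.4) contradicts statement 3. ∎

#### A.2. Proof of Proposition 2

It suffices to consider scalar $f$. Keep $T$ and $\nu$ as above, and let $A=P-S$. Taking self-adjoint parts in $T=(S+A)^2$ gives $T=S^2-A^*A\preceq S^2$.

Next, $4S^2=2T+P^*P+PP^*$ and $P^*TP^*=T^2$, so
$$
(I-P^*P)(I-PP^*)=(I+T)^2-4S^2 .
$$
The right side is self-adjoint. Hence the two positive factors on the left commute, and their product is positive.

It follows that $2|s|-1\le x\le s^2$ for $\nu$-almost every $(s,x)$. Also $\nu\{x=1\}=0$, because $\|T^if\|\to0$. Thus $|s|<1$ and $1-s^2\le1-x\le2(1-s)$ almost everywhere, which gives
$$
\frac{1+s}{1-s}\le\frac{2(1+s)}{1-x}\le\frac{1+s}{1-s}+1 .
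$$
By (A.6), the middle term integrates to $\Sigma+\gamma_0$. The left term integrates to $\bar\Sigma$. Hence $\bar\Sigma\le\Sigma+\gamma_0\le\bar\Sigma+\gamma_0$. ∎

### B. Proofs of Theorems 1–3 and Corollary 1

Throughout, we work on the event of probability 1 on which (3) holds.

#### B.1. Theorem 1: Overestimation when $\delta=0$

By (A.6), if $v^\top\Gamma_iv$ vanishes for one $i\ge1$, it vanishes for all $i\ge1$.

If $\Gamma_1=0$, then $\Sigma_0=\Sigma\succ0$. Eventually $s_n=0$, and both estimators have determinant at least $\det\Sigma_{n,0}$, which tends to $\det\Sigma$.

Otherwise $\Gamma_i\ne0$ for all $i\ge1$. Let $m_1$ be the first index with $\Sigma_{m_1}\succeq0$. If $v^\top\Sigma_{m_1+1}v=0$, then $v^\top\Gamma_{m_1+1}v=0$. This gives $v^\top\Sigma v=0$, so $v=0$. Hence $\Sigma_{m_1+1}\succ0$, and $\det\Sigma_m$ is strictly increasing for $m\ge m_1$.

Fix $k>m_1$. For large $n$ we have $s_n\in\{m_1,m_1+1\}$, $t_n\ge k$ and $\Sigma_{n,k}\succ0$. Then $\det\Sigma_{\mathrm{seq},n}\ge\det\Sigma_{n,k}$ and $\Sigma_{\mathrm{adj},n}\succeq\Sigma_{n,k}$. Let $n\to\infty$ and then $k\to\infty$. ∎

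#### B.2. Theorem 2: Inconsistency when $\delta>0$

Define the quadratic forms $r_k(h)=\langle h-Ph,P^{2k}h\rangle$ on $H$. Then $r_0\ge0$, and for $f=h-Ph$,
$$
\Sigma(f)-\Sigma_{k-1}(f)=2r_k(h)\qquad(k\ge1). \tag{B.1}
$$

*Some partial sum overshoots.* Suppose that every $r_k$ is nonnegative. Given $f\in H$, put $h=Bf$, so that $f=\rho(h-Ph)+(1-\rho)h$. Since $r_0\ge0$, we have $\rho\|h-Ph\|\le\|f\|$. Moreover,
$$
\langle h,P^{2k}h\rangle\ge\|h\|^2-\|h\|\,\|h-P^{2k}h\|\ge-\tfrac14\|h-P^{2k}h\|^2\ge-k^2\|h-Ph\|^2 .
$$
Consequently, for $1\le k\le\ell$,
$$
\langle f,BQ^{2k}f\rangle=\rho^{2k}\{\rho\, r_k(h)+(1-\rho)\langle h,P^{2k}h\rangle\}\ge-\frac{\ell^2}M\|f\|^2 .
$$
This implies (A.2), a contradiction. Let $k_0\ge1$ be the first index for which $r_{k_0}$ takes a negative value.

*The rule cannot stop at an exact partial sum.* Suppose that $r_k\equiv0$ for some $k\ge1$. The bilinear form $b(u,v)=\langle u-Pu,P^{2k}v\rangle$ is then antisymmetric, so
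$$
r_{k+1}(h)=b(h,P^2h)=-b(P^2h,h)=-r_{k-1}(P^2h). \tag{B.2}
$$
If $k+1<k_0$, then $r_{k-1}$ and $r_{k+1}$ are both nonnegative, so $r_{k+1}\equiv0$. Iterating (B.2) then gives $r_{k_0}\equiv0$, which is false. Thus none of $r_1,\ldots,r_{k_0-2}$ vanishes identically.

The zero set of a nonzero continuous quadratic form is closed and nowhere dense. We can therefore choose a bounded $h$ with $r_{k_0}(h)<0$ at which (1) and $r_1,\ldots,r_{k_0-2}$ are all nonzero. Put $m=k_0-1$. By (B.1) and Lemma 4, there is a regular $g\in\mathcal C^p$ with $\Sigma_m\succ0$ and $\det\Sigma_m>\det\Sigma$ such that, for each $t<m$,
$$
\det\Sigma_t\ne\det\Sigma\qquad\text{or}\qquad\det\Sigma_{t+1}>\det\Sigma_t. \tag{B.3}
$$
Indeed, the first alternative holds for $t<m-1$. For $t=m-1$, one of the two follows from $\det\Sigma_m>\det\Sigma$.

Eventually $s_n\le m$. Whenever $t_n\ge m$, we have $\det\Sigma_{\mathrm{seq},n}\ge\det\Sigma_{n,m}$, and the right side tends to $\det\Sigma_m>\det\Sigma$. If instead $t_n=t<m$ along a subsequence, then $\det\Sigma_{t+1}\le\det\Sigma_t$. The limit along that subsequence is $\det\Sigma_t$, which differs from $\det\Sigma$ by (B.3). ∎

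#### B.3. Theorem 3: Underestimation for slow chains

Take $g$ and $j$ from Lemma 5. By (A.4) and (3), eventually $s_n\le t_n<j$, and mK also truncates before index $j$. Every limit point of any of the three estimators therefore has the form $\Sigma_a+2\sum_{i=a+1}^b\Gamma_i^+$ with $a\le b<j$, where $a=b$ for mIS and mK. The bound follows from (A.5). ∎

#### B.4. Corollary 1: Characterization by the estimator

The first statement follows from Theorems 1 and 3.

For the second, note that a product of Harris ergodic chains is Harris ergodic. If $P^2\succeq0$ and $K$ is reversible, then $(P\otimes K)^2=P^2\otimes K^2\succeq0$, and Theorem 1 applies.

Conversely, suppose that $\delta(P)>0$. Let $K$ act on $\{-1,1\}\times[0,1]$ by keeping the sign with probability $(1+r)/2$ and drawing the second coordinate afresh from the uniform distribution. Then $P\otimes K$ satisfies (2), and $\tau(P\otimes K)\ge(1+r)/(1-r)$. Compressing to functions of the first factor shows that $\delta(P\otimes K)\ge\delta(P)$. For $r$ close to 1, Theorem 3 provides a function for which mIS is not conservative. ∎
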